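\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,scale={0.74,0.78}]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}

\title{Phase diagrams of best-response networks with long memory in two-player, two-action games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one period of memory, the best-response networks of the prisoner's dilemma, the stag hunt and the hawk-dove game divide the triangle of normalized payoffs into the same twelve regions. We study this diagram as the memory $m$ grows, for pure strategies without noise and a fixed discount factor $\delta$. The three games share one diagram for every $m$, and it has $2^{4^{(1+o(1))m}}$ regions. The closure of the union of its boundaries over all $m$ has Hausdorff dimension $\min\{2,1+\log 13/\log(1/\delta)\}$, and it has zero area if and only if $\delta\le 1/13$. In each game, the same growth rate, dimension and threshold hold for the coarser diagram that records only the strict equilibria. For the networks, the boundaries are dense in the triangle if and only if $\delta\ge1/2$, and for $\delta>1/2$ all regions are doubly exponentially small in $m$.
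\end{abstract}

\section{Introduction}

A prediction about interacting learning algorithms is of most use when it survives a small error in the payoffs. Phase diagrams record when this is so, by dividing the payoff space into regions on which the prediction is constant. An observer who does not know how much the algorithms remember needs these diagrams for all memory lengths at once.

Meylahn and Janssen \cite{MJ} computed the diagrams for memory one. Their central object is the best-response network (BRN), which joins every pure strategy to its best response and governs sample batch Q-learning in the limit of infinite batches. In the prisoner's dilemma (PD) they found twelve regions, each with its own network. They found the same twelve in the stag hunt (SH) and the hawk-dove game (HD), and noted that many critical conditions agree after an exchange of two payoffs. They also considered a coarser diagram, which records only the absorbing states of the dynamics and does depend on the game.

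We ask what becomes of the twelve regions as the memory grows. In particular, does a typical game keep a neighborhood that no boundary ever enters?

Earlier work on longer memory gives conditions for particular strategies or classes of strategies. Ueda \cite{Ueda} extends the memory-one analysis of \cite{UU} by a necessary condition and three examples of symmetric equilibria with memory two. Hilbe et al.\ \cite{Hilbe} treat All-or-None strategies of any memory, and Glynatsi et al.\ \cite{GNH} treat reactive strategies. Fractals appear in the work of Berg and Kitti \cite{BK}, who measure the Hausdorff dimension of the equilibrium payoffs of one fixed game. Our sets lie in the space of games. We know of no earlier result on their size, or on the growth of the number of regions.

We show that the answer depends on the discount factor $\delta$, with a sharp threshold at $1/13$. If $\delta\le1/13$, almost every game has a neighborhood on which the networks of all memory lengths are constant. If $\delta>1/13$, this fails on a set of positive area, even for the absorbing states alone. The number thirteen counts the possible differences between two of the four stage payoffs. We also find the dimension of the limiting boundary set for every $\delta$, the growth rate of the number of regions, and two further thresholds for the networks, at $1/3$ and $1/2$. All results concern pure strategies played without noise.

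Section \ref{sec:setting} defines the games and the diagrams. Section \ref{sec:method} describes the possible critical conditions and constructs strategies that realize them. Section \ref{sec:results} contains the results, and Section \ref{sec:conclusion} discusses what remains open. Two geometric estimates are proved in the appendices.

\section{Setting}\label{sec:setting}

\subsection{Model}

Two players repeatedly choose between $C$ and $D$. The set of outcomes is $\Omega=\{CC,CD,DC,DD\}$, with the action of player 1 written first. These outcomes pay player 1 the amounts $u=r,s,t,p$, in that order. At the outcome $ab$, player 2 receives $u(ba)$. As in \cite{MJ}, the largest payoff is normalized to $1$ and the smallest to $0$. We call the other two $x<y$:
\begin{center}
\begin{tabular}{lcccc}\toprule
Game & $t$ & $r$ & $p$ & $s$\\ \midrule
PD & $1$ & $y$ & $x$ & $0$\\
SH & $y$ & $1$ & $x$ & $0$\\
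HD & $1$ & $y$ & $0$ & $x$\\ \bottomrule
\end{tabular}
\end{center}
Each game is thus parametrized by the triangle $\Delta=\{z=(x,y):0<x<y<1\}$. In all three, a player earns $1$ or $y$ against $C$, and $x$ or $0$ against $D$. We call the reply that earns $1$ or $x$ \emph{myopic}.

\subsection{Learning}

Fix $\delta\in(0,1)$. With memory $m$, a state is a word $h\in\Omega^m$, and a strategy is a map $\pi:\Omega^m\to\{C,D\}$. We write $h\cdot\omega$ for the state obtained by appending $\omega$ and deleting the oldest outcome. If player 2 uses $\pi$, the Q-values of player 1 solve
\begin{equation}\label{eq:bellman}
Q^\pi(h,a)=u(a,\pi(h))+\delta V^\pi\big(h\cdot(a,\pi(h))\big),\qquad V^\pi(h)=\max_aQ^\pi(h,a).
\end{equation}
A best response chooses a maximizing action in every state. Best responses of player 2 are defined symmetrically. The BRN has an edge from each strategy to each of its best responses.

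Let the \emph{advantage} $A^\pi(h)$ be the Q-value of the myopic action minus that of the other action. It is continuous in $z$. Knowing the BRN is equivalent to knowing whether each advantage is positive, zero or negative.

An \emph{absorbing state}, or strict equilibrium, is a pair of strategies each of which is the unique best response to the other. By the Bellman equations, a pair is absorbing if and only if, in every state, each player strictly loses by deviating once and then returning to the pair.

\subsection{Phase diagrams}

Let $W_m$ be the set of points of $\Delta$ at which the memory-$m$ BRN is not locally constant. Let $E_m\subseteq W_m$ be the set of points at which the set of absorbing states is not locally constant. Taking closures in $\Delta$, put
\[
W=\overline{\textstyle\bigcup_m W_m},\qquad E=\overline{\textstyle\bigcup_m E_m}.
\]
A point lies outside $W$ exactly when it has a neighborhood on which the networks of all memory lengths are constant.

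Let $N_m$ be the number of different BRNs that occur throughout some nonempty open subset of $\Delta$. This is the number of regions, and $N_1=12$ in \cite{MJ}. Define $M_m$ in the same way for sets of absorbing states. We write $\dim$ for Hausdorff dimension.

\section{Method}\label{sec:method}

\subsection{Critical conditions as lines}

Put $\hat z=(x,y,1)$, and let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Then $u(\omega)=\langle e(\omega),\hat z\rangle$, where $e$ is a bijection from $\Omega$ to $\{0,e_1,e_2,e_3\}$. Define
\[
\cD=\{e(\omega')-e(\omega):\omega,\omega'\in\Omega\},\qquad
\Lambda=\Big\{\sum_{i\ge0}\delta^id_i:d_i\in\cD\Big\}.
\]
The digit set $\cD$ has $13$ elements, all with coordinates in $\{-1,0,1\}$. The set $\Lambda$ is compact, and $\Lambda=-\Lambda$.

Every Q-value is the discounted payoff of a sequence of outcomes. At any given $z$, each advantage therefore equals $\langle d_0+\delta\lambda,\hat z\rangle$ for some $d_0\in\{e_1,e_3-e_2\}$ and $\lambda\in\Lambda$. By continuity, some advantage vanishes at each point of $W_m$. The set
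\[
Z=\big\{z\in\Delta:\langle d_0+\delta\lambda,\hat z\rangle=0\text{ for some }d_0\in\{e_1,e_3-e_2\},\ \lambda\in\Lambda\big\}
\]
is closed in $\Delta$, so
\begin{equation}\label{eq:incl}
E\subseteq W\subseteq Z.
\end{equation}
A line in $Z$ need not be critical, since the two sequences that it compares need not be optimal. We next show that a large family of these lines is critical, even for the absorbing states.

\subsection{Self-consistent solutions with a prescribed critical line}\label{sec:construction}

We use recognizable patterns of play to tell the players where they are, a device familiar from bounded-memory folk theorems \cite{BCS}. Fix an integer $q\ge2$, and put $k=q^2+2q+2$ and $\rho=\delta^k$. A \emph{block} is a word of $k$ outcomes of the form
\[
w_1\,(CC)\,w_2\,(CC)\cdots w_q\,(CC)\,(CD)^{q+1}(CC),\qquad w_1,\dots,w_q\in\Omega^q.
\]
The $q^2$ positions in the words $w_i$ are called \emph{free}. In a concatenation of blocks, $(CD)^{q+1}$ occurs only immediately before the last outcome of a block.

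Let $\cB$ be the set of blocks. For $v\in\{0,x,y,1\}$, let $b_v$ be the block whose first outcome pays player 1 the amount $v$ and whose other free outcomes pay $0$. For an infinite sequence $B$ of blocks with outcomes $\omega_0,\omega_1,\dots$, put $\val(B)=\sum_i\delta^iu(\omega_i)$. Choose an integer $J$ with $\delta^{J-2k}\le(1-\delta)/2$, and set
\[
\eta=(1-\delta)\delta^J/3,\qquad U=(0,\eta)\times(1-\eta,1)\subset\Delta.
\]

\begin{lemma}\label{lem:pair}
Consider any of the three games. Let $n\ge1$, $m\ge\max\{J,(n+1)k\}$, $F:\cB^n\to\cB$ and $\kappa\in\cB^n$, with $F(\kappa)=b_1$. Let $B$ and $B'$ be the block sequences that start with $b_1$ and $b_y$, and for which each later block of $\kappa B$ and $\kappa B'$ is the image under $F$ of the preceding $n$ blocks. Then there is a pair of memory-$m$ strategies that, for $z\in U$, is absorbing if and only if $\val(B)>\val(B')$.
\end{lemma}

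\begin{proof}
\emph{The strategies.} Call a state \emph{active} if it ends with a word $\kappa'\in\cB^n$ followed by a proper, possibly empty, prefix of $F(\kappa')$. Also call it active if it ends with $\kappa'=\kappa$ followed by a nonempty proper prefix of $b_y$. We call $\kappa'$ the key and the length of the prefix the phase. Both are determined by the state, because the last occurrence of $(CD)^{q+1}(CC)$ marks the end of the key. In an active state the players play the next outcome of the block in progress. In phase $0$ this block is $F(\kappa')$.

In an inactive state they follow the All-or-None rule of \cite{Hilbe}: both play $C$ if each of the last $J$ outcomes is $CC$ or $DD$, and both play $D$ otherwise.

\emph{Transitions.} The prescribed outcome leads from an active state to an active state. We make two observations.
\begin{itemize}
\item If $h\cdot\omega$ is active with phase $i\ge1$, then $h$ is active with the same key and phase $i-1$.
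\item If $h\cdot\omega$ is active with phase $0$, then $h$ ends with $(CD)^{q+1}$ and $\omega=CC$.
\end{itemize}
An inactive state ending in $CD$ prescribes $DD$, and one player cannot turn this into $CC$. Hence an inactive state leads to an inactive state, both under prescribed play and after a unilateral deviation.

Now consider a unilateral deviation in an active state. It cannot lead to phase $0$, since an active state ending with $(CD)^{q+1}$ prescribes $CC$. It cannot lead to a phase $i\ge2$, since the key and the first outcome determine the block. It leads to phase $1$ only if the key is $\kappa$ and player 1 starts $b_y$ instead of $b_1$. Call this deviation \emph{exceptional}. All others lead to inactive states.

\emph{Incentives.} First evaluate the pair at the corner $(x,y)=(0,1)$. There each player earns $1$ if the opponent plays $C$ and $0$ otherwise, so a deviation affects only the deviator's future payoffs. Let $c(h)\le J$ be the number of consecutive outcomes from $\{CC,DD\}$ at the end of $h$, capped at $J$. An inactive state is worth $\delta^{J-c(h)}/(1-\delta)$ to both players. A deviation from it produces $c=0$ instead of $c\ge1$, and so loses at least $\delta^J$.

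An active state is worth at least $\delta^{k-1}$, since each block ends with $CC$. A non-exceptional deviation from it leads to an inactive state with $c\le k+1$. That state is worth at most $\delta^{J-k-1}/(1-\delta)\le\delta^{k-1}/2$. The loss is thus at least $\delta^k/2\ge\delta^J$.

Moving from the corner to $z\in U$ changes each loss by at most $2\eta/(1-\delta)<\delta^J$. So all non-exceptional deviations lose strictly on $U$. The exceptional one loses $\val(B)-\val(B')$.
\end{proof}

We apply the lemma with $\kappa=b_x^n$ and
\begin{equation}\label{eq:paths}
B=b_1\,b_0^{2L-1}\,X\,b_0b_0\cdots,\qquad
B'=b_y\,b_0^{L-1}\,b_1\,b_0^{L-1}\,X'\,b_0b_0\cdots,
\end{equation}
where $X$ and $X'$ are finite words of blocks and $L$ is fixed below. With $\tau=\rho^L$,
\begin{equation}\label{eq:line}
\val(B)-\val(B')=1-y-\tau-\tau^2\langle\lambda,\hat z\rangle.
\end{equation}
Here $\lambda=\sum_i\delta^i(e(\omega_i')-e(\omega_i))\in\Lambda$, where $\omega_i$ and $\omega_i'$ are the outcomes of $Xb_0b_0\cdots$ and $X'b_0b_0\cdots$. The right side of \eqref{eq:line} vanishes on the line whose slope and intercept are
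\begin{equation}\label{eq:Phi}
\Phi(\lambda)=\frac{(-\tau^2\lambda_1,\ 1-\tau-\tau^2\lambda_3)}{1+\tau^2\lambda_2}.
\end{equation}
For $0\le x\le\eta$, this line has height $1-\tau+O(\tau^2)$, uniformly in $\lambda\in\Lambda$. Fix $L$ so large that this height always lies in $(1-\eta,1)$ and the denominator in \eqref{eq:Phi} exceeds $1/2$. Let $\cL_\lambda\subset U$ be the part of the line with $0<x<\eta$.

Call $(X,X')$ \emph{$n$-admissible} if the sequences \eqref{eq:paths} arise from some $F$ as in Lemma \ref{lem:pair}. In that case an absorbing state appears as $z$ crosses $\cL_\lambda$, so $\cL_\lambda\subseteq E_m$ for all $m\ge\max\{J,(n+1)k\}$.

\begin{lemma}\label{lem:admissible}
(a) Every pair $(X,X')$ is $n$-admissible for some $n$.

(b) Let $n>2L$ and let $X$ be empty. If $X'$ avoids $b_0,b_x,b_y,b_1$ and repeats no subword of $n$ blocks, then $(X,X')$ is $n$-admissible.
\end{lemma}

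\begin{proof}
A window is a run of $n$ consecutive blocks in $\kappa B$ or $\kappa B'$. We must show that equal windows are followed by equal blocks, disregarding the first window of $\kappa B'$. Number the blocks of $B$ and $B'$ from $0$. For $i<n$, the window preceding block $i$ starts with exactly $n-i$ copies of $b_x$. If $i\ge1$, the block after these copies identifies the sequence.

(a) Suppose that both sequences equal $b_0$ from block $H$ on, and take $n=2H$. A window preceding a block $i\ge n$ contains at most $H$ copies of $b_x$. So each window preceding a block $i<H$ occurs only once. All other windows are followed by $b_0$.

(b) Each window containing $b_x$ occurs only once. So does each window that ends in a block of $X'$: either it lies within $X'$, or the number of its blocks that come from $X'$ gives its position. Since $n>2L$, all other windows are followed by $b_0$.
\end{proof}

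\subsection{Opponents that follow a script}

For large discount factors we use a second construction, which concerns only the BRN. It is convenient to work with
\[
g=\frac{1-y}{1-x},\qquad \ell=\frac{x}{1-x}.
\]
These are coordinates on $\Delta$ with range $(0,1)\times(0,\infty)$. Put $c_C=g$ and $c_D=\ell$. Then the non-myopic reply to an action $\sigma$ has immediate cost $(1-x)c_\sigma$.

\begin{lemma}\label{lem:script}
Let $1\le n\le N$ and $\varepsilon,\varepsilon'\in\{0,1\}^N$. Suppose that $N=n$, or that the $2(N-n+1)$ subwords of length $n$ in $\varepsilon$ and $\varepsilon'$ are all different. For $\sigma\in\{C,D\}$ and $m\ge2n+3$, there are a memory-$m$ strategy $\pi$ and a state $h$ such that, on all of $\Delta$,
\[
\Big|\frac{A^\pi(h)}{1-x}-c_\sigma+\sum_{i=1}^N\delta^i(\varepsilon'_i-\varepsilon_i)\Big|\le\frac{\delta^{N+1}}{1-\delta}.
\]
\end{lemma}

\begin{proof}
Read $1$ as $C$ and $0$ as $D$. Let $h$ be a state in which the actions of player 2 end with the signal $C^{n+2}D$. Starting from $h$, player 2 is to play $\sigma$ in round $0$. In rounds $1,\dots,N$, player 2 is to play $\varepsilon$ if the reply in round $0$ was myopic, and $\varepsilon'$ otherwise.

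This can be done using only the last $2n+3$ outcomes, which have room for at most one signal. In rounds $0,\dots,n$, the signal and everything after it are visible. In rounds $n+1,\dots,N$ no signal is visible, because neither script contains $n+1$ equal consecutive letters. In those rounds the last $n$ actions of player 2 identify the script and the position in it. Let $\pi$ play $D$ wherever these rules say nothing.

After round $0$, player 1 cannot influence the opponent's actions up to round $N$. If the script is $\varepsilon$, the optimal discounted payoff from rounds $1,2,\dots$ therefore equals $\sum_{i=1}^N\delta^i(x+(1-x)\varepsilon_i)$ plus a term between $\delta^{N+1}x/(1-\delta)$ and $\delta^{N+1}/(1-\delta)$. The same holds for $\varepsilon'$. Subtracting gives the claim.
\end{proof}

\section{Results}\label{sec:results}

\subsection{One diagram for three games}

The agreement observed in \cite{MJ} holds at every memory length.

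\begin{theorem}\label{thm:same}
For all $\delta$ and $m$, two points of $\Delta$ have the same BRN in one of the three games if and only if they have the same BRN in each of the others. In particular, $W_m$, $W$ and $N_m$ do not depend on the game.
\end{theorem}

\begin{proof}
For $G=\mathrm{SH}$, let $\varphi:\Omega\to\Omega$ exchange $CC$ and $DC$. For $G=\mathrm{HD}$, let it exchange $CD$ and $DD$. In both cases $\varphi$ is an involution that preserves the action of player 2, and $u_G\circ\varphi=u_{\mathrm{PD}}$. Apply $\varphi$ to states letter by letter. It carries the equations \eqref{eq:bellman} for $\pi$ in the PD to those for $\pi\circ\varphi$ in $G$, and myopic replies to myopic replies. Hence $A_G^{\pi\circ\varphi}(\varphi(h))=A_{\mathrm{PD}}^\pi(h)$ for all $z$. The three games thus have the same list of advantages, up to a permutation that does not depend on $z$.
\end{proof}

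The relabeling of a reply depends on the strategy it answers. It is not an isomorphism of networks, and the absorbing states do differ between the games.

\subsection{The number of regions}

\begin{theorem}\label{thm:count}
For every $\delta\in(0,1)$ and each of the three games,
\[
\lim_{m\to\infty}\frac{\log\log M_m}{m}=\lim_{m\to\infty}\frac{\log\log N_m}{m}=\log4.
\]
\end{theorem}

\begin{proof}
A strategy $\pi'$ is a best response to $\pi$ if and only if no single deviation from $\pi'$ gains. For fixed $\pi$, $\pi'$ and $h$, the gain is an affine function of $z$. So the BRN is constant on the cells of an arrangement of at most $4^m4^{4^m}$ lines. This gives $M_m\le N_m\le(4^m4^{4^m}+1)^2\le2^{6\cdot4^m}$.

For the lower bound, take $q$ so large that $\rho\le1/2$. Let $m$ be large and $n=\lfloor m/k\rfloor-1$. Consider the free outcomes of a block other than the first. There are $a=4^{q^2-1}-1$ ways to choose them so that they do not all pay $0$. Treat these choices as an alphabet. A de Bruijn sequence supplies a word of length $a^n$ in this alphabet with no repeated subword of length $n$. Complete it to a word $X'$ of blocks by letting the first outcome of block $i$ pay $\varepsilon_i\in\{0,1\}$, for $0\le i<a^n$.

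With $X$ empty, all $2^{a^n}$ choices are $n$-admissible by Lemma \ref{lem:admissible}(b). The functions \eqref{eq:line} differ only in the constants $\tau^2\sum_i\rho^i\varepsilon_i$, and these are distinct. We obtain $2^{a^n}$ parallel lines across $U$. By Lemma \ref{lem:pair}, points of $U$ separated by one of them have different sets of absorbing states. Hence $M_m\ge2^{a^n}$, and
\[
\liminf_{m\to\infty}\frac{\log\log M_m}{m}\ge\frac{\log(4^{q^2-1}-1)}{q^2+2q+2}.
\]
Now let $q\to\infty$.
\end{proof}

\subsection{Area and dimension of the critical set}

The number of regions grows at this rate for every $\delta$. The space taken up by their boundaries does depend on $\delta$.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ and each of the three games,
\[
\dim E=\dim W=\min\Big\{2,\ 1+\frac{\log13}{\log(1/\delta)}\Big\}.
\]
Both sets have zero area if $\delta\le1/13$, and both have positive area if $\delta>1/13$.
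\end{theorem}

We use two theorems of Marstrand \cite[Theorem 6.1 and Corollary 7.12]{Falconer}.
\begin{itemize}
\item \emph{Projection.} If $S\subset\mathbb R^2$ is compact, then almost every orthogonal projection of $S$ to a line has dimension $\min\{1,\dim S\}$. If $\dim S>1$, almost every one has positive length.
\item \emph{Slicing.} If a planar set meets the vertical line over $x$ in dimension at least $\alpha$ for every $x\in Y$, then it has dimension at least $\alpha+\dim Y$.
\end{itemize}

\begin{proof}
\emph{Upper bounds.} Let $\delta\le1/13$. By \eqref{eq:incl} it suffices to consider $Z$. For each of the $2\cdot13^{n-1}$ words $w=(d_0,\dots,d_{n-1})\in\{e_1,e_3-e_2\}\times\cD^{n-1}$, put
\[
f_w(z)=\sum_{i<n}\delta^i\langle d_i,\hat z\rangle.
\]
The gradient of $f_w$ has length between $1/2$ and $2$. Each $z\in Z$ satisfies
\begin{equation}\label{eq:strip}
f_w(z)=\delta^n\langle\lambda,\hat z\rangle\quad\text{for some $w$ and some $\lambda\in\Lambda$},
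\end{equation}
and $|\langle\lambda,\hat z\rangle|\le2$. Thus $Z$ is covered by $O(13^n)$ strips of width $O(\delta^n)$, and hence by $O(13^n\delta^{-n})$ discs of radius $\delta^n$. This gives the upper bound on the dimension, and zero area for $\delta<1/13$. Appendix \ref{app:endpoint} shows that $Z$ also has zero area for $\delta=1/13$.

\emph{Lower bounds.} Let $j\ge1$ be the least integer with $\delta^j<1/3$, and take $q\ge\max\{2,j\}$. Number the positions of a block from $0$, and let $I$ be the set of free positions divisible by $j$. Put
\[
\cD'=\Big\{\sum_{i\in I}\delta^id_i:d_i\in\cD\Big\},\qquad
\Lambda'=\Big\{\sum_{i\ge0}\rho^iv_i:v_i\in\cD'\Big\}\subseteq\Lambda.
\]
Each element of $\cD'$ is obtained by comparing two blocks. By Lemma \ref{lem:admissible}(a), $\cL_\lambda\subseteq E$ for every $\lambda\in\Lambda'$ with finitely many nonzero digits. Since $E$ is closed, this holds for all $\lambda\in\Lambda'$.

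Distinct positions in $I+k\mathbb Z_{\ge0}$ are at least $j$ apart. So if two digit sequences first differ at position $i$, their sums $\lambda,\lambda'$ satisfy
\begin{equation}\label{eq:sep}
\|\lambda-\lambda'\|_\infty\ge c_0\delta^i,\qquad c_0=1-\frac{2\delta^j}{1-\delta^j}>0.
\end{equation}
In particular $|\cD'|=13^{|I|}$. A block has only $2q+2$ positions that are not free, so as $q\to\infty$,
\[
\xi:=\frac{\log|\cD'|}{\log(1/\rho)}\longrightarrow\frac{\log13}{j\log(1/\delta)}.
\]
If $\delta\le1/13$, then $j=1$ and $\xi\le1$. If $\delta>1/13$, the limit exceeds $1$, since either $j=1$, or $\delta\ge1/3$ and $\delta^j\ge1/9$.

Let $S=\Phi(\Lambda')$. Lemma \ref{lem:dimension} in Appendix \ref{app:dimension} shows that $\dim S\ge\xi$ if $\xi\le1$, and that $\dim S>1$ if $\xi>1$. For $0<x<\eta$, the vertical slice of $E$ over $x$ contains $\{\alpha x+\beta:(\alpha,\beta)\in S\}$, which is a rescaled projection of $S$.

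For $\delta\le1/13$, Marstrand's theorems give $\dim E\ge1+\xi$, and we let $q\to\infty$. For $\delta>1/13$, choose $q$ with $\xi>1$. Almost every one of these slices then has positive length, so $E$ has positive area by Fubini's theorem.
\end{proof}

The same threshold applies to the repeated game with no bound on memory.

\begin{corollary}
In each of the three games, the set of all pure subgame-perfect equilibria is locally constant at almost every $z\in\Delta$ if and only if $\delta\le1/13$.
\end{corollary}

\begin{proof}
For any pure profile and history, the gain from a single deviation is a function of the form $\pm\langle d_0+\delta\lambda,\hat z\rangle$. It has constant sign on each component of the open set $\Delta\setminus Z$, which has full measure for $\delta\le1/13$.

Conversely, start the pair of Lemma \ref{lem:pair} from a state ending in $\kappa$. On $U$, it is subgame perfect exactly when $\val(B)\ge\val(B')$. The closed set on which local constancy fails thus contains $\cL_\lambda$ for all $\lambda\in\Lambda'$. For $\delta>1/13$ and large $q$, these segments cover a set of positive area.
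\end{proof}

\subsection{Large discount factors}

Let
\[
\Gamma=\{z\in\Delta:\min\{g,\ell\}\le\delta/(1-\delta)\}.
\]

\begin{theorem}\label{thm:large}
(a) Outside $\Gamma$, all best responses are myopic in every state, so $W\subseteq\Gamma$. Equality holds if and only if $\delta\ge1/3$. In particular, $W=\Delta$ if and only if $\delta\ge1/2$.

(b) If $\delta>1/2$, there is $c>1$ such that, for all large $m$, the set of points with any given memory-$m$ BRN has area at most $\exp(-c^m)$.
\end{theorem}

\begin{proof}
(a) Put $H=1/(1-\delta)$ and $v(h)=(V^\pi(h)-xH)/(1-x)$. In each round player 1 can secure $x$ and earns at most $1$. Hence $v(h)\in[0,\delta H]$ if $\pi(h)=D$, and $v(h)\in[1,H]$ if $\pi(h)=C$. Moreover,
\[
\frac{A^\pi(h)}{1-x}=c_{\pi(h)}-\delta\big(v(h')-v(h'')\big),
\]
where $h''$ follows the myopic reply and $h'$ follows the other reply. This is positive outside $\Gamma$.

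The number $|v(h')-v(h'')|$ never lies in $(\delta H,1-\delta H)$. For $\delta<1/3$ this interval is nonempty. The points at which both $g/\delta$ and $\ell/\delta$ lie in it form a nonempty open subset of $\Gamma$ on which no advantage vanishes. So $W\ne\Gamma$.

For $\delta\ge1/3$, the three intervals $\{-1,0,1\}+\delta[-H,H]$ cover $[-H,H]$. Each $\gamma\in(0,\delta H]$ can therefore be written as $\sum_{i\ge1}\delta^i(\varepsilon_i'-\varepsilon_i)$ with $\varepsilon_i,\varepsilon_i'\in\{0,1\}$. Lemma \ref{lem:script} with $N=n$ gives an advantage with opposite signs on the two sides of the strip $|c_\sigma-\gamma|\le2H\delta^{n+1}$. Letting $n\to\infty$, we see that $W$ contains every point with $g=\gamma$ or $\ell=\gamma$. Thus $W=\Gamma$. Finally, $\Gamma=\Delta$ exactly when $\delta H\ge1$.

(b) Given $\gamma\in(0,1)$, we choose long scripts at random. Put $R_1=\gamma/\delta$ and $R_{i+1}=(R_i-\varepsilon_i'+\varepsilon_i)/\delta$. Let $\nu_i$ be the pair $(0,1)$ if $R_i\ge0$, and $(1,0)$ otherwise. If $|R_i|>1$, set $(\varepsilon_i,\varepsilon_i')=\nu_i$. If $|R_i|\le1$, choose $(\varepsilon_i,\varepsilon_i')$ uniformly from $\{(0,0),(1,1),\nu_i\}$, and call the step random. By induction $|R_i|\le1/\delta$, so
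\[
\Big|\gamma-\sum_{i=1}^N\delta^i(\varepsilon_i'-\varepsilon_i)\Big|=\delta^{N+1}|R_{N+1}|\le\delta^N.
\]
A step that is not random lowers $|R_i|$ by at least $(2\delta-1)/\delta^2$. Hence there is $T=T(\delta)$ such that any $T$ consecutive steps include a random one.

Consider two of the subwords of length $n$, and reveal the steps in order. If the subwords start at different times, equality prescribes each letter of the later one in terms of the past. If they start at the same time, it requires $\varepsilon_i=\varepsilon_i'$ throughout. At a random step, either requirement has conditional probability at most $2/3$. The subwords thus coincide with probability at most $(2/3)^{\lfloor n/T\rfloor}$.

Take $n=\lfloor(m-3)/2\rfloor$ and $N=\lfloor(3/2)^{n/(3T)}\rfloor$. For large $m$ we have $N\ge n$ and $2N^2(2/3)^{\lfloor n/T\rfloor}<1$. So for every $\gamma$, some pair of scripts satisfies Lemma \ref{lem:script}. With $\sigma=C$, the resulting advantage has the sign of $g-\gamma$ whenever $|g-\gamma|>H\delta^N$. It follows that the values of $g$ at two points with the same BRN differ by at most $2H\delta^N$. The set of points with a given BRN therefore has area at most $H\delta^N$, and $N$ grows exponentially in $m$.
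\end{proof}

\section{Conclusion}\label{sec:conclusion}

The twelve regions of \cite{MJ} are the first of a sequence of diagrams shared by the three games. For $\delta\le1/13$, finitely many digits of almost any payoff pair determine the best-response networks of all memory lengths. Above $1/13$ this fails on a set of positive area. At the value $\delta=0.65$ used for the main plots in \cite{MJ}, no open region survives, and the regions shrink doubly exponentially fast.

Several questions remain. For $1/13<\delta<1/3$, we have not determined when $W$ has interior points. The lines that we construct in $E$ lie near the corner $(0,1)$, and we have no description of $E$ in the rest of the triangle. Persistent exploration makes the Q-values averages over many outcome sequences, so our argument does not apply to it. Finally, the nine payoffs of a three-action game have $73$ formal differences, which suggests a threshold of $1/73$. We have not proved this.

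\appendix

\section{Dimension of the family of critical lines}\label{app:dimension}

The map $\Phi$ goes from $\mathbb R^3$ to $\mathbb R^2$, so different comparisons of outcome sequences can give the same line. We control this loss with a theorem of Hochman \cite[Theorem 1.5 and the remark following it]{Hochman}, in the following special case.

Let $v\mapsto\rho v+a_i$, $1\le i\le N$, be maps of $\mathbb R^2$, with $0<\rho<1$ and the $a_i$ not all on a line. Let $\mu$ be their self-similar measure with equal weights. Let $\gamma_n$ be the least distance between the images of $0$ under the compositions given by two different index words of length $n$. Then at least one of the following holds:
\begin{enumerate}
\item[(H1)] $\dim\mu=\min\{2,\log N/\log(1/\rho)\}$;
\item[(H2)] $\gamma_n^{1/n}\to0$;
\item[(H3)] there is a line $V$ through the origin such that, for $\mu$-almost every $v$, the conditional measure of $\mu$ on $v+V$ has dimension $1$.
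\end{enumerate}
The use of a separated subsystem and of linearization in the last step below follows ideas in \cite{PS,HS}.

\begin{lemma}\label{lem:dimension}
In the notation of the proof of Theorem \ref{thm:main}, $\dim\Phi(\Lambda')\ge\xi$ if $\xi\le1$, and $\dim\Phi(\Lambda')>1$ if $\xi>1$.
\end{lemma}

\begin{proof}
\emph{Choice of a base point.} At $\lambda^*=(0,0,\lambda_3)\in\Lambda'$, the derivative of $\Phi$ is $-\tau^2P_\theta$, where
\[
P_\theta(w)=(w_1,\ w_3+\theta w_2),\qquad\theta=1-\tau-\tau^2\lambda_3\in(0,1).
\]
Using only the digits $0$ and $e_3$, we see that these values of $\theta$ form a set of positive dimension. Consider the maps $v\mapsto\rho v+P_\theta d$ for $d\in\cD'$. Their translations include $(0,0)$, $(1,0)$ and $(0,1)$. We claim that the values of $\theta\in(0,1)$ for which (H2) holds form a set of dimension zero.

Let $w$ be the difference of the sums $\sum_{i<n}\rho^iv_i$ for two different words in $(\cD')^n$. There are at most $|\cD'|^{2n}$ such vectors, and $\|w\|_\infty\ge c_0\rho^n$ by \eqref{eq:sep}. Fix $0<\epsilon<\rho$, and take $n$ so large that $\epsilon^n<c_0\rho^n/2$. If $|P_\theta w|\le\epsilon^n$, then $|w_1|\le\epsilon^n$ and $|w_3|\le|w_2|+\epsilon^n$. This forces $|w_2|\ge c_0\rho^n/2$. So $\theta$ lies in an interval, determined by $w$, of length at most $4(\epsilon/\rho)^n/c_0$.

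The set of $\theta$ with $\gamma_n\le\epsilon^n$ for all large $n$ thus has dimension at most $2\log|\cD'|/\log(\rho/\epsilon)$. Letting $\epsilon\to0$ proves the claim. Fix $\lambda^*$ for which (H2) fails, and put $P=P_\theta$ and $K=P\Lambda'$.

\emph{The linear image.} The measure $\mu$ is supported on $K$. Under (H1), $\dim K\ge\min\{2,\xi\}$. Under (H3), project $\mu$ along $V$. The result is a self-similar measure on a line and is not a point mass. It therefore gives mass $O(\epsilon^\alpha)$ to intervals of length $\epsilon$, for some $\alpha>0$ \cite[Proposition 2.2]{FL}. So $K$ has slices of dimension $1$ over a set of dimension at least $\alpha$, and $\dim K>1$ by the slicing theorem. In both cases $K$ satisfies the bounds claimed for $\Phi(\Lambda')$.

\emph{The nonlinear image.} It remains to show that $\dim\Phi(\Lambda')\ge\dim K$. Let $0<\xi'<\dim K$ and $R=\max_{\lambda\in\Lambda'}|\lambda|$, and note that $\|P\|\le2$. Choose a maximal set of words in $(\cD')^n$ whose sums have images under $P$ at least $10R\rho^n$ apart. The discs of radius $12R\rho^n$ about these images cover $K$. For a sufficiently large $n$, which we fix, there are therefore at least $\rho^{-n\xi'}$ chosen words.

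Let $\Lambda''\subseteq\Lambda'$ be the set given by infinite concatenations of the chosen words. If two concatenations share exactly $i$ initial words, their sums satisfy
\[
|\lambda-\lambda'|\le2R\rho^{ni},\qquad|P(\lambda-\lambda')|\ge6R\rho^{n(i+1)}.
\]
Thus $\Lambda''$ is a strongly separated self-similar set of dimension at least $\xi'$, and $P$ is bi-Lipschitz on it. Prefixing the first $i$ digits of $\lambda^*$ produces scaled translates of $\Lambda''$ that lie in $\Lambda'$ and shrink to $\lambda^*$ as $i\to\infty$. On all of them, $P$ is bi-Lipschitz with the same constants. The derivative of $\Phi$ is continuous and equals $-\tau^2P$ at $\lambda^*$, so $\Phi$ is bi-Lipschitz on these copies for large $i$. Hence $\dim\Phi(\Lambda')\ge\xi'$.
\end{proof}

\section{The phase diagram at the critical discount factor}\label{app:endpoint}

Let $\delta=1/13$. We show that $Z$ has zero area. The use of self-similarity to reduce this to orthogonal projections is in the spirit of Simon and Solomyak \cite{SS}.

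The Besicovitch--Federer theorem \cite[Theorem 18.1]{Mattila} includes the following statement. If a compact set in $\mathbb R^3$ has finite one-dimensional Hausdorff measure $\mathcal H^1$, and meets every Lipschitz curve in an $\mathcal H^1$-null set, then almost all its orthogonal projections to lines have zero length.

The set $\Lambda$ is covered by $13^n$ sets of diameter $O(13^{-n})$, so $\mathcal H^1(\Lambda)<\infty$. Each of its coordinate projections uses only three digits in base $13$, and so has zero length. Each coordinate of a Lipschitz curve therefore has derivative zero at almost every time at which the curve is in $\Lambda$. Hence the curve meets $\Lambda$ in an $\mathcal H^1$-null set. It follows that the compact set $K_z=\{\langle\lambda,\hat z\rangle:\lambda\in\Lambda\}$ has zero length for almost every $z$.

Let $\chi_n(z)$ be the number of words $w$ of length $n$ with $|f_w(z)|\le4\delta^n$. Then $\int_\Delta\chi_n=O(13^n\delta^n)=O(1)$. By Fatou's lemma, $\liminf_n\chi_n(z)<\infty$ for almost every $z$.

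Fix $z_0$ with both properties. Let $Y_n$ be the closed $2\delta^n$-neighborhood of $K_{z_0}$, so that its length $|Y_n|$ tends to $0$. Suppose that $z\in Z$ and $|z-z_0|\le\delta^n$, and take $w$ and $\lambda$ as in \eqref{eq:strip}. Then $|f_w(z_0)|\le4\delta^n$. Also $f_w(z)\in\delta^nY_n$, because $|\langle\lambda,\hat z-\hat z_0\rangle|\le2\delta^n$.

The gradient of $f_w$ has length at least $1/2$. For each $w$, the points of the disc $|z-z_0|\le\delta^n$ with $f_w(z)\in\delta^nY_n$ thus have area at most $4\delta^{2n}|Y_n|$. So $Z$ occupies a proportion $O(\chi_n(z_0)|Y_n|)$ of the disc, and this tends to $0$ along a subsequence. Almost no point is therefore a density point of $Z$. By Lebesgue's density theorem, $Z$ has zero area.

\end{document}
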